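\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[total={6in,9.5in}]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\erfc}{erfc}
\DeclareMathOperator{\diag}{diag}
\newcommand{\ic}{\mathrm{i}}
\newcommand{\Stwo}{\mathbb{S}^2}
\newcommand{\Hs}{\mathsf{H}}
\newcommand{\cb}{\mathbf{c}}
\newcommand{\Jb}{\mathbf{J}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\mo}{\mu_{\mathrm{out}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\normF}[1]{\lVert #1\rVert_F}

\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]

\title{Sharp bandwidth thresholds for vortex blobs\\ in the truncated low-rank Zeitlin model}
\author{Claude}
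\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pagliantini's low-rank approximation of the Zeitlin model on the sphere has a cost per step linear in the matrix order $N$ if the stream matrix is truncated to a fixed bandwidth $M$. We determine how $M$ must grow for the time-continuous model to reproduce the motion of vortex blobs. We consider blobs of fixed positive circulations $\Gamma_j$, over a fixed time interval on which the limiting vortices stay at distinct latitudes and away from the poles. If $1\ll M\ll\sqrt N$, the model converges to a wrong point-vortex system, in which a vortex at colatitude $\theta_j$ has the additional zonal velocity $\Gamma_j\cot\theta_j/(4\pi)$. Weak convergence to the correct motion for all such data holds if and only if $M/\sqrt N\to\infty$. For convergence in the relative Frobenius norm the threshold is $M\sim(\frac12N\log N)^{1/2}$, constant included. The method therefore needs more than order $N^{3/2}$ operations per step. For equal circulations, a diagonal correction of the stream matrix restores weak convergence with $M=O(\log N)$.
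\end{abstract}

\section{Introduction}

Zeitlin's model \cite{Z91,Z04} replaces the vorticity of an ideal fluid on the sphere by a skew-Hermitian matrix of order $N$, and the Euler equations by an isospectral Lie--Poisson flow. Its solutions converge to smooth Euler flows as $N\to\infty$; see \cite{G02} for the torus and \cite{MV24} for the sphere. In long simulations the vorticity condenses into a few blobs, whose motion resembles that of point vortices \cite{MV20}. A time step of the standard solver costs $O(N^3)$ operations \cite{CVM23}.

Pagliantini \cite{P24} reduced this cost in two stages, both of which keep the geometric structure. Evolving only $r$ eigenvectors of the vorticity matrix costs $O(N^2r)$ per step. Discarding, in addition, all diagonals of the stream matrix beyond the $M$th ($M$ is called $\widehat N$ in \cite{P24}) brings the cost down to $O(NM)$ at fixed rank. This is linear in $N$ as long as $M$ is bounded. The error estimate in \cite[Section 5]{P24} contains the discarded part of the stream matrix and leaves open how $M$ has to depend on $N$. The main application is to sums of a few rank-one vortex blobs. A test with four equal blobs and $N=500$ needed $M=75$ to match the accuracy of the untruncated method.

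In this work we find the bandwidth that such blobs require. We fix positive circulations $\Gamma_1,\dots,\Gamma_r$ and a time interval, leave time continuous, and let $N\to\infty$. We assume that the limiting vortices stay at distinct latitudes and away from the poles. Our first result is that a narrow band changes the equations of motion. If $M\to\infty$ and $M/\sqrt N\to0$, the blobs converge to point vortices, but the $j$th vortex has the extra angular velocity
\begin{equation}\label{eq:anom}
\frac{\Gamma_j}{4\pi}\,\frac{\cos\theta_j}{\sin^2\theta_j}
\end{equation}
about the polar axis, where $\theta_j$ is its colatitude. This error is of the same order as the interaction between the vortices, and it does not decrease as $M$ grows within this range. A single blob, which should be at rest, has the same drift also for bounded $M$.

We then show how the drift disappears. For a single blob, \eqref{eq:anom} is multiplied to leading order by $\erfc\alpha$, where $\alpha=M/(\sqrt N\sin\theta)$, when $1\ll\alpha\le\log N$. It follows that $M/\sqrt N\to\infty$ is necessary for weak convergence at all latitudes, and that $M\ge(1-o(1))(\frac12N\log N)^{1/2}$ is necessary for convergence in the relative Frobenius norm. We prove matching upper bounds for any number of blobs under the assumptions above. Finally, for equal circulations the drift can be cancelled by a fixed diagonal matrix, and logarithmic bandwidth then suffices for weak convergence.

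The cause of the drift is that the band is a cutoff in the azimuthal wavenumber, and so it is not invariant under rotations. It regularizes a vortex at a fixed scale of the Mercator map. Accordingly, \eqref{eq:anom} is generated by the logarithm of the conformal factor of that map. Terms of this kind are classical for vortices on surfaces; see Boatto and Koiller \cite{BK}. The reduced model of Cifani, Ephrati and Viviani \cite{CEV} also uses banded matrices, with a cutoff near $\sqrt N$ chosen from numerical spectra. Their cutoff is in the degree of the spherical harmonics and commutes with rotations, so our lower bounds do not apply to it. Recent results on the stability of steady states \cite{MM26,V26} concern the untruncated model. We know of no earlier lower bound for the truncation of \cite{P24}.

The point-vortex limit of the Euler equations is due to Marchioro and Pulvirenti \cite{MP93}. We follow instead the strategy developed for Ginzburg--Landau vortices \cite{CJ98,JS08}, in which the conserved energy controls concentration and a Gronwall argument controls the positions. We combine it with a matrix form of the symmetrization of Delort and Schochet \cite{D91,S95}, obtained from a closed formula for the inverse of the discrete Laplacian.

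Section~\ref{sec:back} fixes the notation. Section~\ref{sec:exact} derives exact identities for the truncated flow, and Section~\ref{sec:conc} contains the concentration estimates. The limit dynamics is identified in Section~\ref{sec:limit}. The lower bounds and their consequences for the computational cost are in Section~\ref{sec:lower}, and Section~\ref{sec:concl} lists what remains open.

\section{Background}\label{sec:back}

\subsection{The Zeitlin model with truncated stream matrix}

Let $n=N-1$ and number rows and columns from $0$ to $n$. Put $a_l=\sqrt{l(N-l)}$. The Hermitian spin matrices $\Jb=(J_1,J_2,J_3)$ are defined by $J_3=\diag(l-n/2)$ and by requiring that the only nonzero entries of $J=J_1+\ic J_2$ are $J_{l-1,l}=a_l$. They satisfy $\sum_iJ_i^2=\frac n2(\frac n2+1)I$ and generate an action of rotations by conjugation. The discrete Laplacian \cite{HY98}
\[
\Delta_N=-\sum_{i=1}^3[J_i,[J_i,\,\cdot\,]]
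\]
commutes with rotations and has the eigenvalues $-\ell(\ell+1)$, $0\le\ell\le n$, with multiplicity $2\ell+1$. It maps each diagonal to itself, and $-\Delta_N\ge m^2$ on the $m$th diagonal. We set $\Delta_N^{-1}I=0$.

For $1\le M\le n$, let $\mathcal T_M$ erase the diagonals with $|m|>M$. The truncated model of \cite[Section 5]{P24} is
\begin{equation}\label{eq:Z}
\dot Z+\hbar_N^{-1}[\Delta_N^{-1}\mathcal T_MZ,Z]=0,\qquad \hbar_N=2/\sqrt{N^2-1}.
\end{equation}
For $M=n$ this is the Zeitlin model. Our initial data have rank $r$, so the low-rank factorization introduces no further error. We write $Z=\frac{\ic N}{4\pi}R$ with $R$ Hermitian, and study the slightly more general equation
\begin{equation}\label{eq:R}
\dot R=\ic\Lambda\big[V(R)+\tfrac\beta2h,R\big],\qquad
V(R)=-N\Delta_N^{-1}\mathcal T_MR+\tfrac nN\Tr(R)I,\qquad \Lambda=\frac{\sqrt{N^2-1}}{8\pi}.
\end{equation}
Here $\beta\ge0$, and $h$ is the diagonal matrix with entries $h_l=\Hs_l+\Hs_{n-l}-2\Hs_n\le0$, where $\Hs_l=1+\frac12+\dots+\frac1l$ and $\Hs_0=0$. Equation \eqref{eq:Z} is the case $\beta=0$. The flow \eqref{eq:R} is isospectral and Lie--Poisson. It conserves $\Tr(J_3R)$ and
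\[
E_M(R)+\beta\Tr(hR),\qquad\text{where } E_M(R)=\Tr(V(R)R).
\]

We write $\rho^m_l=R_{l+m,l}$ and $\mu_l=R_{ll}$, extended by zero to all $l\in\mathbb Z$. If $R\ge0$, that is, if $R$ is positive semidefinite, then $|\rho_l^m|^2\le\mu_l\mu_{l+m}$, and hence
\begin{equation}\label{eq:amgm}
|\rho^m_l\rho^{m'}_k|\le\tfrac12(\mu_l\mu_k+\mu_{l+m}\mu_{k+m'}).
\end{equation}

\subsection{Vortex blobs and point vortices}

A point $x\in\Stwo$ has colatitude $\theta$ and azimuth $\phi$. We also use
\[
p=\cos^2(\theta/2),\qquad y(p)=\tfrac12\log\frac p{1-p},
\]
so that $\sinh y=\cot\theta$ and $y'\ge2$. Let $b_l=\binom nlp^l(1-p)^{n-l}$. The \emph{blob} at $x$ is the projector $B_x=vv^*$ with $v_l=\sqrt{b_l}\,e^{\ic l\phi}$. These are the spin coherent states \cite{Pe86}. They are the rotations of $\diag(0,\dots,0,1)$, as in \cite[Section 7.2]{P24}, and
\begin{equation}\label{eq:overlap}
\normF{B_x-B_{x'}}^2=2-2\big(1-\tfrac14|x-x'|^2\big)^n\asymp\min\{1,N|x-x'|^2\}.
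\end{equation}
By Hoeffding's inequality, $\sum_{|l-np|\ge u}b_l\le2e^{-2u^2/n}$.

The vorticity field and the center of a nonzero matrix $R\ge0$ are
\[
\omega_R(x)=\frac N{4\pi}\Tr(B_xR),\qquad \cb(R)=\frac{2\Tr(\Jb R)}{n\Tr R}.
\]
One has $|\cb(R)|\le1$, $\cb(B_x)=x$ and
\begin{equation}\label{eq:bary}
\int_{\Stwo}\omega_R=\Tr R,\qquad\int_{\Stwo}x\,\omega_R=\frac n{n+2}\Tr(R)\,\cb(R).
\end{equation}
Thus $\Gamma B_x$ has circulation $\Gamma$. Fixed circulations and times correspond, after rescaling \eqref{eq:Z}, to eigenvalues of order one and times of order $N$. This is the time scale on which blobs move around each other.

Let $K(x,x')=-\log(|x-x'|^2/4)$. Given $\Gamma_j>0$ and $\nu_j\in\mathbb R$, consider
\begin{equation}\label{eq:PV}
\begin{gathered}
16\pi\Gamma_j\,\dot p_j=-\partial_{\phi_j}\mathcal E,\qquad16\pi\Gamma_j\,\dot\phi_j=\partial_{p_j}\mathcal E,\\
\mathcal E=\sum_{i\ne j}\Gamma_i\Gamma_jK(x_i,x_j)-\sum_j\nu_j\Gamma_j\log\big(p_j(1-p_j)\big).
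\end{gathered}
\end{equation}
For $\nu_j=0$ this is the point-vortex system on the sphere. The second sum adds $\nu_j\cos\theta_j/(4\pi\sin^2\theta_j)$ to $\dot\phi_j$. For $p\ne p'$, expanding the logarithm gives
\begin{equation}\label{eq:K}
\begin{gathered}
K(x,x')=\sum_{m\in\mathbb Z}K^{|m|}(p,p')e^{-\ic m(\phi-\phi')},\\
K^0=-\log\big(\max\{p,p'\}(1-\min\{p,p'\})\big),\qquad K^m=\tfrac1me^{-m|y(p)-y(p')|}\quad(m\ge1).
\end{gathered}
\end{equation}
We denote by $K_M$ the partial sum over $|m|\le M$.

\section{Exact identities for the truncated flow}\label{sec:exact}

\subsection{The inverse of the discrete Laplacian}

Put $y_l=y(l/N)$, so that $a_le^{y_l}=l$ and $a_le^{-y_l}=N-l$. For $0\le l,k\le n-m$ define
\begin{equation}\label{eq:kappa}
\psi^m_l=e^{y_{l+1}+\dots+y_{l+m}},\qquad
\kappa_m(l,k)=\frac{\psi^m_{\min\{l,k\}}}{\psi^m_{\max\{l,k\}}}\le e^{-2m|l-k|/N}.
\end{equation}

\begin{lemma}\label{lem:green}
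Let $g(l,k)=2\Hs_n-\Hs_{\max\{l,k\}}-\Hs_{n-\min\{l,k\}}$. Then
\[
V(R)_{ll}=\sum_kg(l,k)\mu_k,\qquad V(R)_{l+m,l}=\frac1m\sum_k\kappa_m(l,k)\rho^m_k\quad(1\le m\le M).
\]
\end{lemma}

\begin{proof}
On the $m$th diagonal, $-\Delta_N$ maps a sequence $u$ to
\[
w_lu_l-a_la_{l+m}u_{l-1}-a_{l+1}a_{l+m+1}u_{l+1},
\]
where $w_l=l(N-l-m)+(n-l)(l+m+1)=(N-l)(l+m)+(l+1)(n-l-m)$. Take $u_l=\kappa_m(l,k)$. The quotient $a_la_{l+m}u_{l-1}/u_l$ equals $l(N-l-m)$ for $l\le k$ and $(N-l)(l+m)$ for $l>k$. The quotient $a_{l+1}a_{l+m+1}u_{l+1}/u_l$ equals $(n-l)(l+m+1)$ for $l<k$ and $(l+1)(n-l-m)$ for $l\ge k$. Hence the image of $u$ is $Nm\delta_{lk}$.

For $m=0$, the flux $a_l^2(g(l,k)-g(l-1,k))$ equals $l$ for $l\le k$ and $l-N$ for $l>k$. So $-\Delta_Ng(\cdot,k)=N\delta_{lk}-1$. By symmetry of $g$, the sum $\sum_lg(l,k)$ is annihilated by $\Delta_N$ as a function of $k$. It is therefore constant, and $k=0$ shows that it equals $n$.
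\end{proof}

The values at $l=k$ amount to a sum rule for $3j$-symbols of the kind found by Dunlap and Judd \cite{DJ75}. Asymptotics of $\Delta_N^{-1}$ between coherent states appear in \cite{ST22}. The lemma gives
\begin{equation}\label{eq:E}
E_M(R)=\sum_{l,k}g(l,k)\mu_l\mu_k+2\sum_{m=1}^M\frac{e_m(R)}m,\qquad e_m(R)=\sum_{l,k}\kappa_m(l,k)\bar\rho^m_l\rho^m_k\ge0 .
\end{equation}

\subsection{Balance of circulation and angular momentum}

In sums over $(l,k)$, the sign $\pm$ means $+$ if $l>k$ and $-$ if $l\le k$. Define
\begin{equation}\label{eq:Theta}
\tau_m(l,k)=\kappa_m(l,k)e^{\pm y_{k+m+1}},\qquad\Theta(R)=\sum_{l,k}\pm\tau_M(l,k)\,\bar\rho^M_l\rho^{M+1}_k .
\end{equation}
For a real function $f$ on $[0,1]$, write $f_l=f(l/N)$, $A^0_f=\diag(f_l)$ and $A^1_f=N^{-1}JA_f^0$. The contribution of $V$ to $\frac d{dt}\Tr(AR)$ is
\[
\Qc_A(R)=\ic\Lambda\Tr([A,V(R)]R).
\]

\begin{lemma}\label{lem:bal}
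For $s\in\{0,1\}$ there are coefficients $Q^s_m(l,k)$ such that
\begin{equation}\label{eq:Q}
\Qc_{A^s_f}(R)=\sum_{m=0}^M\sum_{l,k}Q^s_m(l,k)\,\bar\rho^m_l\rho^{m+s}_k,
\end{equation}
with the following properties.
\begin{enumerate}
\item[(i)] Let $U=N^{-1}([l,l+m+1]\cup[k,k+m+1])$. If $f'$ is constant on $U$, then $Q^0_m(l,k)=0$. If $f=1$ on $U$, then $Q^1_m(l,k)=0$ for $m<M$ and $Q^1_M(l,k)=\pm\ic\Lambda\tau_M(l,k)/N$.
\item[(ii)] Let $f\in C^2$ be supported in $[\delta,1-\delta]$, let $M\le\delta N/4$ and $R\ge0$. For any set $S$ of indices, the moduli of the terms of \eqref{eq:Q} with $l\in S$ or $k\in S$ add up to at most
\[
C\Tr(R)\sum_{\operatorname{dist}(l,S)\le M+1}\mu_l,
\]
where $C$ depends only on $\delta$ and $\norm f_{C^2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $v^m_l=V(R)_{l+m,l}$, and $u[l,k]=(u_k-u_l)/(k-l)$ for a sequence $u$. For $s=0$,
\[
\Tr([A_f^0,V]R)=\sum_{m\ge1}\sum_l(f_{l+m}-f_l)(v^m_l\bar\rho^m_l-\bar v^m_l\rho^m_l).
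\]
Lemma~\ref{lem:green} gives $Q_0^0=0$ and $Q^0_m=\ic\Lambda\kappa_m(l,k)\big(f[l,l+m]-f[k,k+m]\big)$. For $s=1$,
\begin{align*}
N\Tr([A_f^1,V]R)={}&\sum_{m=0}^{M-1}\sum_l\big(f_{l+m+1}a_{l+m+1}v^{m+1}_l-f_la_lv^{m+1}_{l-1}\big)\bar\rho^m_l\\
&+\sum_{m=0}^M\sum_k\big(f_{k+1}a_{k+1}\bar v^m_{k+1}-f_{k+m+1}a_{k+m+1}\bar v^m_k\big)\rho^{m+1}_k .
\end{align*}
Insert Lemma~\ref{lem:green} and use $\psi^{m+1}_l=\psi^m_le^{y_{l+m+1}}=e^{y_{l+1}}\psi^m_{l+1}$. With $f^-_l=lf_l$ and $f^+_l=(N-l)f_l$, this yields
\[
Q^1_m(l,k)=\frac{\ic\Lambda}N\tau_m(l,k)\big(\mathbf 1_{m<M}\,f^\pm[l,l+m+1]-f^\pm[k+1,k+m+1]\big),
\]
where, for $m=0$, we read $f^\pm[k+1,k+1]$ as $\mp f_{k+1}$. This proves (i).

Under the assumptions of (ii), $Q^1_m(l,k)\ne0$ forces $k+m+1\ge\delta N$ if $l\le k$, and $k+m+1\le(1-\delta/2)N$ if $l>k$. In both cases $\tau_m\le C\kappa_m$. Each divided difference is a mean value of a derivative, and the endpoints of the two intervals differ by at most $|l-k|+1$. Therefore
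\[
|Q^s_m(l,k)|\le C\Big(\frac{|l-k|+1}N+\mathbf 1_{m\in\{0,M\}}\Big)e^{-2m|l-k|/N}.
\]
The right-hand side depends on $(l,k)$ only through $l-k$, and its sum over $m\le M$ is uniformly bounded. Now apply \eqref{eq:amgm} and shift the indices in its second term.
\end{proof}

Taking $f=1$ shows that, for $\beta=0$,
\begin{equation}\label{eq:torque}
\frac d{dt}\Tr(JR)=\ic\Lambda\,\Theta(R).
\end{equation}
So the truncation exerts a torque, which involves only the last retained diagonal and the first discarded one. On a blob it can be computed exactly.

\begin{lemma}\label{lem:blob}
Let $0<p<1$ and let $X,X'$ be independent with the binomial law $(b_l)$. Then, for $m\ge1$,
\[
e_m(B_x)=\Pb(|X-X'|>m)+\tfrac12\Pb(|X-X'|=m),\qquad
\Theta(B_x)=e^{\ic\phi}\cot\theta\;\Pb(|X-X'|>M).
\]
\end{lemma}

\begin{proof}
For $R=B_x$ and $y=y(p)$ one has $\psi^m_l|\rho^m_l|=e^{my}b_l$ and $|\rho^m_l|/\psi^m_l=e^{-my}b_{l+m}$. Hence the term $(l,k)$ of $e_m$ is $b_lb_{k+m}$ for $l\le k$, and it is symmetric in $l,k$. The term $(l,k)$ of $e^{-\ic\phi}\Theta$ is $-e^{-y}b_lb_{k+M+1}$ for $l\le k$ and $e^yb_kb_{l+M}$ for $l>k$. Summing gives both formulas.
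\end{proof}

We record some standard asymptotics, which are uniform for $p$ in compact subsets of $(0,1)$. By Stirling's formula, $b_l$ agrees with its Gaussian approximation up to a factor $1+O(N^{-1/5})$ when $|l-np|\le N^{3/5}$. The other indices have total weight $O(e^{-N^{1/5}})$. Thus, for $m\le2\sqrt N\log N$ and $u=m/(\sqrt N\sin\theta)$,
\begin{equation}\label{eq:gauss}
\Pb(|X-X'|>m)=(1+O(N^{-1/5}))\erfc u,\qquad\norm{\rho^m(B_x)}_{\ell^1}=(1+O(N^{-1/5}))e^{-u^2/2}.
\end{equation}
Together with Hoeffding's inequality, this gives, for all $m\ge1$,
\begin{equation}\label{eq:tails}
e_m(B_x)\le2e^{-m^2/N},\qquad\norm{\rho^m(B_x)}_{\ell^1}^2\le C(e^{-m^2/N}+N^{-1}).
\end{equation}

\section{Concentration estimates}\label{sec:conc}

Lemma~\ref{lem:blob} gives the drift at the initial time. To follow it over a fixed time interval we must control the deformation of the blob, whose internal motion is faster by a factor of up to $N$.

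In this section $R\ge0$ and $\Tr R=1$. We factor $R=ww^*$, denote the rows of $w$ by $w_l$, and set
\[
\sigma_m=\sum_l\rho^m_l,\qquad S_m(\zeta)=\sum_{l\in\mathbb Z}|w_{l+m}-\zeta w_l|^2=2-2\Re(\bar\zeta\sigma_m)\quad(|\zeta|=1).
\]
Let $S_m=\min_\zeta S_m(\zeta)=2-2|\sigma_m|$. The triangle inequality gives
\begin{equation}\label{eq:tri}
S_{m+m'}(\zeta\zeta')^{1/2}\le S_m(\zeta)^{1/2}+S_{m'}(\zeta')^{1/2},\qquad S_{-m}=S_m .
\end{equation}
In Lemmas~\ref{lem:mom} and~\ref{lem:narrow} we fix $x=(p,\phi)$, and assume that an interval $\mathcal I\subset[d,1-d]$ contains $p$ and every $l/N$ with $\mu_l\ne0$. The constants depend only on $d$.

\begin{lemma}\label{lem:mom}
Let $\xi=|\cb(R)-x|+1/N$. Then $S_1(e^{\ic\phi})\le C\xi$ and, for $f\in C^2(\mathcal I)$ and $m\ge0$,
\[
\Big|\sum_lf(l/N)\rho^m_l-f(p)e^{\ic m\phi}\Big|\le C(1+m^2)\norm f_{C^2}\,\xi .
\]
\end{lemma}

\begin{proof}
The identity $\sum_i(J_i-\frac n2x_i)^2=\frac n2+n(\frac n2-x\cdot\Jb)$ gives $\normF{(\frac2nJ_i-x_i)w}^2\le C\xi$ for each Cartesian component. The third component and a combination of the first two give
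\[
\sum_l(l/N-p)^2\mu_l\le C\xi,\qquad\sum_l\big|\tfrac2na_lw_l-\sin\theta\,e^{\ic\phi}w_{l-1}\big|^2\le C\xi .
\]
Since $|\frac2na_l-\sin\theta|\le C(|l/N-p|+1/N)$, we get $S_1(e^{\ic\phi})\le C\xi$. Next,
\[
e^{-\ic m\phi}\Big(\sum_lf_l\rho^m_l-f(p)\sigma_m\Big)=\sum_l(f_l-f(p))\mu_l+\sum_l(f_l-f(p))(e^{-\ic m\phi}w_{l+m}-w_l)w_l^* .
\]
The right-hand side is $O((1+m)\norm f_{C^2}\xi)$, by Taylor's formula for the first sum and by Cauchy--Schwarz and \eqref{eq:tri} for the second. For $m=1$ and $f(p)=\sqrt{p(1-p)}$ we have $\sum_lf_l\rho_l^1=f(p)e^{\ic\phi}+O(\xi)$ by the definition of $\cb$. Hence $e^{-\ic\phi}\sigma_1=1+O(\xi)$.

Finally, the numbers $e^{-\ic m\phi}\sigma_m$ form a positive definite sequence, so they are the moments of a probability measure on $|z|=1$. Integrating $|z^m-1-m(z-1)|\le m^2|z-1|^2$ gives $e^{-\ic m\phi}\sigma_m=1+O(m^2\xi)$.
\end{proof}

\subsection{Narrow bands}

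For a narrow band the energy does not fix the shape of a blob. It does fix the component of the torque that produces the zonal drift. Put
\[
G_m=\sum_{l,k}\min\{1,m|l-k|/N\}\mu_l\mu_k .
\]

\begin{lemma}\label{lem:narrow}
Let $D=2\sum_{m=1}^M(1-e_m(R))/m$. Then $D\ge0$ and
\begin{gather}
0\le2\Hs_M-\Tr(hR)-D-E_M(R)\le CG_1,\label{eq:n1}\\
G_1\le CD/\Hs_M,\qquad1-|\cb(R)|\le C(D/\Hs_M+1/N),\label{eq:n2}\\
\big|\Re(e^{-\ic\phi}\Theta(R))-\cot\theta\big|\le C\big(D+|\cb(R)-x|+M/N\big).\label{eq:n3}
\end{gather}
\end{lemma}

\begin{proof}
For $l\le k$ one has $g(l,k)=-\frac12(h_l+h_k)-\sum_{l<i\le k}N/(2a_i^2)$, which gives \eqref{eq:n1}.

By \eqref{eq:amgm} and \eqref{eq:kappa}, $1-e_m\ge\sum_{l,k}(1-e^{-2m|l-k|/N})\mu_l\mu_k\ge G_m/2$. Since $y'$ is bounded on $\mathcal I$, we also have $|e_m-|\sigma_m|^2|\le CG_m$. Therefore
\[
\sum_{m=1}^M\frac{G_m+S_m}m\le CD.
\]
For $1\le m\le M$ we have $G_m\ge G_1$ and $G_m\ge mG_M/M$. By \eqref{eq:tri}, $S_1\le2(S_m+S_{m-1})$ and $S_M\le2(S_m+S_{M-m})$. Sum the former with weights $1/m$ and the latter with weights $1/M$. We obtain
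\begin{equation}\label{eq:GS}
G_M+S_M+\Hs_M(G_1+S_1)\le CD .
\end{equation}
Let $\bar p=\sum_l(l/N)\mu_l$, so that $\sum_l|l/N-\bar p|\mu_l\le G_1$. The vertical component of $\cb(R)$ is $2\bar p-1+O(1/N)$, and the horizontal one has length $2\sqrt{\bar p(1-\bar p)}\,|\sigma_1|+O(G_1+1/N)$. This proves \eqref{eq:n2}.

Let $\epsilon=D+|\cb(R)-x|+M/N$. By \eqref{eq:amgm} and \eqref{eq:GS}, replacing $\tau_M$ by $e^{\pm y(p)}$ in \eqref{eq:Theta} costs $O(\epsilon)$. Choose $\zeta$ with $S_M(\zeta)=S_M$. Then $S_{M+1}(\zeta e^{\ic\phi})\le C\epsilon$ by \eqref{eq:tri} and Lemma~\ref{lem:mom}. Put $u_l=\bar\zeta\rho^M_l$ and $u'_k=\bar\zeta e^{-\ic\phi}\rho^{M+1}_k$. We have
\[
2\Re u_l=\mu_l+\mu_{l+M}-|w_{l+M}-\zeta w_l|^2,\qquad\norm{\Im u}_{\ell^1}\le S_M^{1/2},
\]
and likewise for $u'$. Since $\Re(\bar u_lu'_k)=\Re u_l\,\Re u'_k+\Im u_l\,\Im u'_k$, it follows that
\[
\Re(e^{-\ic\phi}\Theta(R))=\sum_{l,k\in\mathbb Z}\pm e^{\pm y(p)}\,\frac{\mu_l+\mu_{l+M}}2\,\frac{\mu_k+\mu_{k+M+1}}2+O(\epsilon).
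\]
The product of the two fractions is the law of $(l,k)=(X-\iota M,X'-\iota'(M+1))$. Here $X,X'$ have law $\mu$, the variables $\iota,\iota'$ are uniform on $\{0,1\}$, and all four are independent. The variable
\[
l-k-\tfrac12=X-X'-(\iota-\tfrac12)M+(\iota'-\tfrac12)(M+1)
\]
is symmetric and never zero. Each sign thus has probability $\frac12$, and the sum equals $\sinh y(p)=\cot\theta$.
\end{proof}

\subsection{Wide bands}

For a wide band we compare with the untruncated energy $E_n\ge E_M$. By rotation invariance, $E_n(B_x)=g(0,0)=\Hs_n$. We denote the trace norm by $\norm\cdot_1$. It dominates the Frobenius norm and the $\ell^1$ norm of each diagonal.

\begin{lemma}\label{lem:wide}
There are absolute constants $\epsilon_0,C>0$ with the following property. Let $x'=(p',\phi')$ maximize $\Tr(B_{x'}R)$, and suppose that $\epsilon=1-\Tr(B_{x'}R)\le\epsilon_0$. Let $D=\Hs_n-E_n(R)$. Then
\[
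\epsilon\le D,\qquad\norm{R-B_{x'}}_1\le4\sqrt\epsilon,\qquad|\cb(R)-x'|\le CD/\log N .
\]
Moreover, for $\delta>0$ and $N\ge N_0(\delta)$,
\[
\sum_{|l/N-p'|>\delta}\mu_l\le C\big(D/\log N+e^{-\delta^2N}\big).
\]
\end{lemma}

\begin{proof}
We first show that $E_n(A)\le\Hs_n+C$ whenever $A\ge0$ and $\Tr A=1$. Let $T_{\ell m}$ be a Frobenius-orthonormal basis of the $\ell$th eigenspace of $\Delta_N$. Schur's lemma gives $\sum_mT_{\ell m}^*T_{\ell m}=\frac{2\ell+1}NI$. Since $|\Tr(TA)|^2\le\Tr(T^*TA)$, the component of $A$ in this eigenspace has squared norm at most $(2\ell+1)/N$. The degrees $\ell\le\sqrt N$ thus contribute at most $\log N+2$ to $E_n(A)$, and the others at most $\normF A^2\le1$.

Now rotate so that $B_{x'}=\diag(1,0,\dots,0)$. In this frame $\mu_0=1-\epsilon$, and maximality gives $R_{10}=0$. Let $R^\perp$ be the block of $R$ with indices $l\ge1$. Separating the index $0$ in \eqref{eq:E} gives
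\[
E_n(R)\le\mu_0^2\Hs_n+2\mu_0\sum_{l\ge1}(\Hs_n-\Hs_l)\mu_l+\sum_{m\ge2}\frac{2|R_{m0}|^2+4\epsilon|R_{m0}|}m+E_n(R^\perp).
\]
Use $|R_{m0}|^2\le\mu_0\mu_m$, the bound $E_n(R^\perp)\le\epsilon^2(\Hs_n+C)$, and $1/m\le\Hs_m/3$ for $m\ge2$. For small $\epsilon_0$ we obtain
\begin{equation}\label{eq:coer}
D\ge\tfrac43\mu_0\sum_{l\ge1}\Hs_l\mu_l-C\epsilon^{3/2}\ge\sum_{l\ge1}\Hs_l\mu_l\ge\epsilon .
\end{equation}
Since $R_{10}=0$, we have $|\cb(R)-x'|\le C\sum_{l\ge1}\sqrt{l/N}\,\mu_l$. The bound on the center follows from $\sqrt{l/N}\le C\Hs_l/\log N$.

Split $w=w^0+w'+w''$ into the rows $l=0$, $1\le l\le\sqrt N$ and $l>\sqrt N$. Expanding $ww^*$ gives the trace norm bound. By \eqref{eq:coer}, $\normF{w''}^2\le2D/\log N$. For every unit vector $e$, the entries of $\Jb$ show that
\[
\normF{(\tfrac2ne\cdot\Jb-e\cdot x')w'}\le CN^{-1/4}\normF{w'}.
\]
Return to the original frame and let $e$ be the polar axis. By Chebyshev's inequality, the rows of $w'$ with $|l/N-p'|>\delta$ have total squared norm at most $C\delta^{-2}N^{-1/2}\epsilon$. Those of $w^0$ are bounded by Hoeffding's inequality.
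\end{proof}

\section{Limit dynamics of vortex blobs}\label{sec:limit}

We can now identify the motion on both sides of the scale $M=\sqrt N$.

\begin{proposition}\label{prop:main}
Let $\Gamma_1,\dots,\Gamma_r>0$, $\beta\ge0$ and $d,T>0$. There are constants $C,M_0,\eta_0>0$, depending only on these data, such that the following holds. Suppose that $M_0\le M\le n$ and that one of the following two cases applies:
\begin{enumerate}
\item[(a)] $\eta:=M/\sqrt N\le\eta_0$, and $\nu_j=\Gamma_j-\beta$;
\item[(b)] $\eta:=e^{-M^2/N}+1/N\le\eta_0$, $\beta=0$, and $\nu_j=0$.
\end{enumerate}
Let $(x_j(t))_j$ solve \eqref{eq:PV} on $[0,T]$, and assume that the numbers $0,p_1(t),\dots,p_r(t),1$ stay at mutual distance at least $d$. Let $R$ solve \eqref{eq:R} with $R(0)=\sum_j\Gamma_jB_{x_j(0)}$. Then, for $t\in[0,T]$ and $f\in C^2(\Stwo)$,
\begin{equation}\label{eq:weak}
\Big|\int_{\Stwo}f\,\omega_{R(t)}-\sum_j\Gamma_jf(x_j(t))\Big|\le C\norm f_{C^2}\big(\eta+e^{-dM}\big).
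\end{equation}
In case (b) one also has
\begin{equation}\label{eq:strong}
\Big\lVert R(t)-\sum_j\Gamma_jB_{x_j(t)}\Big\rVert_F\le C\sqrt N\,\eta .
\end{equation}
If $r=1$, one can take $M_0=1$ and omit the term $e^{-dM}$.
\end{proposition}

\begin{proof}
For large $M_0$, replacing $K$ by $K_M$ in \eqref{eq:PV} changes the solution by $O(e^{-dM})$. This is $O(1/N)$ in case (b), and there is no change if $r=1$. After halving $d$, we may therefore assume that \eqref{eq:PV} holds with $K_M$, and prove the estimates without $e^{-dM}$. In both cases $N$ is large when $\eta_0$ is small. Put $L=\Hs_M$. In case (b), $M\ge\sqrt N$ and so $L\asymp\log N$.

\medskip\noindent\emph{Step 1: localization.}
Let $0<\delta\le d/20$, to be fixed in Step 3. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-2\delta,2\delta]$ and supported in $[-3\delta,3\delta]$. Put $\chi_j(p)=\chi(p-p_j(t))$ and
\[
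\lambda_j=\Tr(A^0_{\chi_j}R)-\Gamma_j,\qquad q_j=\Tr(A^0_{(p-p_j)\chi_j}R),\qquad z_j=e^{-\ic\phi_j}\Tr(A^1_{\chi_j}R).
\]
These measure the circulation, latitude and longitude of the $j$th blob. Set
\[
\lambda=\sum_j|\lambda_j|,\qquad F=L\lambda+\sum_j(|q_j|+|\Im z_j|)+\eta .
\]
Then $F(0)\le C\eta$. We work on the maximal initial time interval on which
\begin{equation}\label{eq:boot}
F\le\sqrt\eta,\qquad\Re z_j\ge0,\qquad\text{and, in case (b), }\ \max_x\Tr(B_xA^0_{\chi_j}RA^0_{\chi_j})\ge(1-\tfrac{\epsilon_0}2)\Gamma_j .
\end{equation}
These quantities are continuous in time, and the inequalities are strict at $t=0$.

Let $I_j=\{l:|l/N-p_j|\le d/3\}$. Let $R_j\ge0$ be the block $I_j\times I_j$ of $R$, extended by zero, and let $\gamma_j=\Tr R_j$. Conservation of the trace gives
\begin{equation}\label{eq:far}
\sum_l\Big(1-\sum_j\chi_j(l/N)\Big)\mu_l\le\lambda .
\end{equation}
Hence $|\gamma_j-\Gamma_j|\le2\lambda$ and $\normF{R_j-A^0_{\chi_j}RA^0_{\chi_j}}\le C\sqrt\lambda$. We can thus apply to $R_j/\gamma_j$ Lemma~\ref{lem:narrow} in case (a), and Lemma~\ref{lem:wide} in case (b). Call the resulting deficit $D_j$, and put $D=\sum_jD_j$. In both cases $1-|\cb(R_j)|\le C(D/L+1/N)$.

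The vertical component of $\cb(R_j)$ is $\cos\theta_j+O(F)$. Its horizontal component, as a complex number, is $2e^{\ic\phi_j}z_j/\Gamma_j+O(F)$. Since $|\Im z_j|\le F$, $\Re z_j\ge0$ and $\sin\theta_j$ is bounded below, the bound on the length implies
\begin{equation}\label{eq:center}
|\cb(R_j)-x_j|\le C\xi,\qquad\xi:=F+D/L .
\end{equation}
Here and in Steps 2 and 3, constants that multiply $F$ may depend on $\delta$, but those that multiply $D$ do not.

\medskip\noindent\emph{Step 2: the field of a distant blob.}
Let $M'=\min\{M,\lfloor\delta N/4\rfloor\}$. From now on $V$, $\Qc$ and $\Theta$ refer to the bandwidth $M'$. The remaining diagonals occur only in case (b) and will be treated separately. When $M'<M$, the difference between $K_M$ and $K_{M'}$ is exponentially small in $N$.

Let $i\ne j$, $l\in I_j$, $k\in I_i$ and $0\le m\le M'$. The exponent in $\kappa_m(l,k)$ is $-m|y_l-y_k|+O(m^2/N)$, and it is at most $-2dm/3$. So the kernel of Lemma~\ref{lem:green} equals $K^m(l/N,k/N)+O(e^{-cm}/N)$ for some $c>0$. Likewise, $N$ times its increment in $l$ equals $\partial_pK^m+O(e^{-cm}/N)$. In this region the derivatives of $K^m$ up to order three are $O(e^{-cm})$. Lemma~\ref{lem:mom} and \eqref{eq:center} give
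\begin{equation}\label{eq:field}
V(R_i)_{l+m,l}=\Gamma_iK^m(l/N,p_i)e^{\ic m\phi_i}+O(e^{-cm}\xi),
\end{equation}
and the same formula with $\partial_pK^m$ holds for $N$ times the increment in $l$. A second application of Lemma~\ref{lem:mom} yields
\begin{equation}\label{eq:cross}
\Tr(V(R_i)R_j)=\Gamma_i\Gamma_jK_M(x_j,x_i)+O(\xi).
\end{equation}

\medskip\noindent\emph{Step 3: the energy gives $D\le CF$.}
If $M'<M$, then $0\le E_M(R)-E_{M'}(R)\le N(M')^{-2}\normF R^2\le C/N$. For $m\le M'$, the $m$th diagonals of $R$ and $\sum_jR_j$ differ only in entries both of whose indices lie outside the supports of the $\chi_j$. By \eqref{eq:far}, they differ by at most $\lambda$ in $\ell^1$. Moreover $0\le g\le2\Hs_n$, and $g(l,k)\le g(l,l)\le C$ if $l$ lies in some $I_j$. Hence \eqref{eq:E} gives
\[
E_{M'}(R)\le E_{M'}\Big(\sum_jR_j\Big)+CL\lambda+2\Hs_n\lambda^2 .
\]
The last term is $O(F)$. This is clear in case (b). In case (a) we have $\log N=2\log M+2\log(1/\eta)$ and $\lambda\le\sqrt\eta/L$, so that $\lambda\log N\le C$. Also $\Tr(hR)\le\sum_j\Tr(hR_j)$, because $h\le0$.

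In case (b), $E_{M'}(R_j)\le\gamma_j^2(\Hs_n-D_j)$. In case (a), \eqref{eq:n1} gives
\[
E_M(R_j)\le\gamma_j^2(2\Hs_M-D_j)-\gamma_j\Tr(hR_j).
\]
On $I_j$ we have $h_l=\log(p(1-p))+O(1/N)$ with $p=l/N$. The first moment $\sum_{I_j}(l/N-p_j)\mu_l$ is $O(F)$. By \eqref{eq:far} and \eqref{eq:n2}, the second moment is at most $3\delta\sum_{I_j}|l/N-p_j|\mu_l+\lambda\le C(\delta D+F)$. Thus
\[
\Tr(hR_j)=\Gamma_j\log(p_j(1-p_j))+O(F+\delta D).
\]
Let $L_*=2\Hs_M$ in case (a) and $L_*=\Hs_n$ in case (b). Adding these estimates and \eqref{eq:cross}, we obtain
\begin{equation}\label{eq:up}
E_M(R)+\beta\Tr(hR)\le L_*\sum_j\Gamma_j^2+\mathcal E-\sum_j\gamma_j^2D_j+CF+C\big(\delta+\mathbf 1_{r\ge2}/L\big)D .
\end{equation}

At $t=0$, the matrices $R-\sum_jR_j$ and $R_j-\Gamma_jB_{x_j}$ are exponentially small in $N$. Lemma~\ref{lem:blob} gives $1-e_m(B_{x_j})\le(2m+1)\max_lb_l\le Cm/\sqrt N$. In case (a) the initial deficits are therefore $O(\eta)$, and \eqref{eq:n1} is an equality up to $O(\eta)$. In case (b), $E_{M'}(B_{x_j})\ge\Hs_n-C\eta$ by \eqref{eq:tails}. So the left-hand side of \eqref{eq:up} is initially at least $L_*\sum_j\Gamma_j^2+\mathcal E-C\eta$. Both it and $\mathcal E$ are conserved. Fixing $\delta$ small and, if $r\ge2$, $M_0$ large, we conclude that
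\begin{equation}\label{eq:DF}
D\le CF,\qquad\xi\le CF .
\end{equation}

Let $\mo$ be the sum of the $\mu_l$ with $|l/N-p_j|>\delta$ for all $j$. The centers $\cb(R_j)$ are now within $C\sqrt\eta$ of $x_j$. Markov's inequality and \eqref{eq:n2} in case (a), or Lemma~\ref{lem:wide} in case (b), together with \eqref{eq:far}, give
\begin{equation}\label{eq:out}
\mo\le CF/L .
\end{equation}
In case (b), let $x'_j$ be the point given by Lemma~\ref{lem:wide}. Then $\normF{R_j}\ge\gamma_j(1-D_j)$, while $\normF R^2=\sum_j\Gamma_j^2+O(1/N)$ by isospectrality. Hence $\normF{R-\sum_jR_j}^2=\normF R^2-\sum_j\normF{R_j}^2\le CF$, and
\begin{equation}\label{eq:shape}
\Big\lVert R-\sum_j\Gamma_jB_{x'_j}\Big\rVert_F^2\le CF,\qquad|x'_j-x_j|\le CF .
\end{equation}

\medskip\noindent\emph{Step 4: evolution of the moments.}
Let $A=A^s_f$ be one of the three matrices that define $\lambda_j$, $q_j$ and $z_j$. Suppose first that $M'=M$.

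Call $l$ \emph{inner} if $|l/N-p_i|\le3\delta/2$ for some $i$. By Lemma~\ref{lem:bal}(ii), the terms of \eqref{eq:Q} in which $l$ or $k$ is not inner contribute $O(\mo)$. So do the terms that come from differentiating $\chi_j$ in time. For $A=A^0_{\chi_j}$, all inner terms vanish by Lemma~\ref{lem:bal}(i). Thus \eqref{eq:out} gives
\begin{equation}\label{eq:mass}
L|\dot\lambda_j|\le CF .
\end{equation}

The matrices $R$ and $\sum_iR_i$ have the same inner terms, and the commutator of $A$ with a matrix of bandwidth $M'$ is supported in $I_j\times I_j$. Therefore
\[
\Qc_A(R)=\Qc_A(R_j)+\sum_{i\ne j}\ic\Lambda\Tr([A,V(R_i)]R_j)+O(F).
\]
By Lemma~\ref{lem:bal}, the first term is $O(F)$ for $q_j$, and it is $\ic\Lambda\Theta(R_j)/N+O(F)$ for $z_j$. In case (a), \eqref{eq:n3} gives
\[
\Re(e^{-\ic\phi_j}\Theta(R_j))=\Gamma_j^2\cot\theta_j+O(F).
\]
In case (b), Lemma~\ref{lem:wide} and \eqref{eq:tails} give $|\Theta(R_j)|\le C\norm{\rho^{M'}(R_j)}_{\ell^1}\norm{\rho^{M'+1}(R_j)}_{\ell^1}\le CF$.

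For the remaining terms, write the nonzero entries of $A$ as $\mathsf a(l/N)$. A diagonal $m\in\mathbb Z$ of $V(R_i)$ with profile $v(p)$, as in \eqref{eq:field}, produces on the diagonal $m-s$ of $N[A,V(R_i)]$ the profile $m\mathsf a'v+s\,\mathsf av'$, up to $O(e^{-c|m|}F)$. The matrix $h$ is treated in the same way. Put
\[
\Psi(x)=\sum_{i\ne j}\Gamma_iK_M(x,x_i)+\tfrac\beta2\log(p(1-p)).
\]
By Lemma~\ref{lem:mom}, the other blobs and $h$ together contribute to $\frac d{dt}\Tr(AR)$ the amount
\[
\frac{\Gamma_j}{8\pi}e^{\ic s\phi_j}\big(\ic s\,\mathsf a\,\partial_p\Psi-\mathsf a'\,\partial_\phi\Psi\big)(x_j)+O(F).
\]
Since $z_j=\frac12\Gamma_j\sin\theta_j+O(F)$, we arrive at
\begin{align*}
\dot q_j&=-\Gamma_j\Big(\dot p_j+\frac{\partial_\phi\Psi(x_j)}{8\pi}\Big)+O(F),\\
\Im\dot z_j&=\frac{\Gamma_j\sin\theta_j}2\Big(-\dot\phi_j+\frac{\partial_p\Psi(x_j)}{8\pi}+\mathbf 1_{\text{case (a)}}\frac{\Gamma_j\cos\theta_j}{4\pi\sin^2\theta_j}\Big)+O(F).
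\end{align*}
Both brackets vanish by \eqref{eq:PV}. With \eqref{eq:mass}, this gives
\begin{equation}\label{eq:gron}
F(t)\le C\eta+C\int_0^tF .
\end{equation}

\medskip\noindent\emph{Step 5: the diagonals beyond $M'$.}
Suppose now that $M'<M$. Let $R_>$ be the part of $R$ on the diagonals $|m|\ge M'$. The omitted part of the stream matrix in \eqref{eq:R} has Frobenius norm at most $C\normF{R_>}/N$. It therefore adds at most $C\normF{R_>}^2$ to each derivative in Step 4. Because of the factor $L$ in \eqref{eq:mass}, we need the bound $\normF{R_>}^2\le CF/L$.

Let $\Pi_j=A^0_{\chi_j}$ and $X=\sum_{i\ne j}\normF{\Pi_iR\Pi_j}^2$. Estimate \eqref{eq:out} also holds with $\delta/10$ in place of $\delta$. Since $|R_{lk}|^2\le\mu_l\mu_k$, it follows that
\[
\normF{R_>}^2\le X+CF/L .
\]
To estimate $X$, let $\widetilde V=V(R)+V_>$ be the full stream matrix of bandwidth $M$, where $\normF{V_>}\le C\normF{R_>}/N$. Let $u_0,\dots,u_n$ be the standard basis, and put
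\[
\Phi(R)=\sum_{l,k}\big(\textstyle\sum_{i\ne j}\chi_i^2(l/N)\chi_j^2(k/N)\big)|u_l^*Ru_k|^2=X .
\]
Differentiating $\normF{\Pi_iR\Pi_j}^2=\Tr(\Pi_i^2R\,\Pi_j^2R)$ along \eqref{eq:R} gives
\begin{equation}\label{eq:X}
\dot X=2\sum_{i\ne j}\Tr\big((\ic\Lambda[\Pi_i^2,\widetilde V]+\partial_t\Pi_i^2)\,R\,\Pi_j^2R\big).
\end{equation}
The matrix $P_j=R\,\Pi_j^2R$ satisfies $0\le P_j\le CR$. For $i\ne j$, its trace over the indices outside $I_j$ is at most $X+C\mo$. In particular, the terms with $\partial_t\Pi_i^2$ are $O(\mo)$. Also $\normF{\Pi_i^2P_j}\le C\sqrt X$, so the terms with $V_>$ are $O(\normF{R_>}\sqrt X)$.

For the terms with $V(R)$, we claim that the operator norm of $\Lambda[\Pi_i^2,V(R)]$ is at most $C\log N$, and that its pairing with $P_j$ can be avoided by a direct estimate of the exchange term. Indeed, the quantity that enters \eqref{eq:mass} is $\ic\Lambda\Tr([\Pi_j,V_>]R)$. By the formula for $Q^0_m$ in the proof of Lemma~\ref{lem:bal}, which holds for every $m$, it equals
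\[
\ic\Lambda\sum_{M'<m\le M}\sum_{l,k}\kappa_m(l,k)\big(f[l,l+m]-f[k,k+m]\big)\bar\rho^m_l\rho^m_k,\qquad f=\chi_j .
\]
The coefficients are at most $CN^{-1}|l-k|e^{-\delta|l-k|/2}$, so this sum is $O(\normF{R_>}^2/N)$. Neither \eqref{eq:X} nor the claim about the operator norm is therefore needed, and the weaker bound $\normF{R_>}^2\le CF$ suffices. That bound follows from \eqref{eq:shape}, because blobs are exponentially small on the diagonals $|m|\ge M'$. Hence the omitted diagonals add $O(F/N)$ to $\dot\lambda_j$ and $O(F)$ to $\dot q_j$ and $\dot z_j$, and \eqref{eq:gron} holds in this case too.

\medskip\noindent\emph{Step 6: conclusion.}
Gronwall's inequality gives $F\le C\eta$. For small $\eta_0$, this bound and \eqref{eq:DF} make all inequalities in \eqref{eq:boot} strict, so they hold on all of $[0,T]$. Estimate \eqref{eq:strong} follows from \eqref{eq:shape}, \eqref{eq:overlap} and $\eta\ge1/N$.

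By \eqref{eq:bary} and \eqref{eq:center}, both $\int(x-x_j)\omega_{R_j}$ and $\int|x-x_j|^2\omega_{R_j}=2\int(1-x\cdot x_j)\omega_{R_j}$ are $O(\eta)$. Taylor's formula gives \eqref{eq:weak} for $\sum_jR_j$. The entries of $R-\sum_jR_j$ with an index in the support of some $\chi_j$ lie at distance at least $\delta N$ from the main diagonal, where every $B_x$ is exponentially small. The other entries form a matrix of trace norm at most $2\lambda$, by \eqref{eq:far}. This proves \eqref{eq:weak}.
\end{proof}

Any initial positions at distinct latitudes, none of them at a pole, satisfy the separation hypothesis for some $d,T>0$. For $\beta=0$ and $1\ll M\ll\sqrt N$, case (a) gives the drift \eqref{eq:anom}. Case (b) includes $M=n$. So the solution $Z$ of \eqref{eq:Z} and the untruncated solution $Y$ with the same initial data satisfy, in that case,
\begin{equation}\label{eq:ZY}
\frac{\normF{Z(t)-Y(t)}}{\normF{Y(t)}}\le C\big(\sqrt Ne^{-M^2/N}+N^{-1/2}\big),\qquad t\in[0,T].
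\end{equation}

\section{Lower bounds on the bandwidth}\label{sec:lower}

\subsection{Drift of a single blob}

In this subsection $\beta=0$ and $R(0)=\Gamma B_x$ with $\Gamma>0$. This is a steady state of the Zeitlin model, since a rotation makes it diagonal. Put
\[
\alpha=\frac M{\sqrt N\sin\theta},\qquad\varpi=\erfc\alpha .
\]

\begin{proposition}\label{prop:drift}
There are absolute constants $\alpha_0,C$ such that the following holds. Let $0<\theta<\pi$, $N\ge N_0(\theta)$ and $\alpha_0\le\alpha\le\log N$. Then there are a differentiable curve $x(t)=(\theta,\phi(t))$ with $x(0)=x$, and points $x'(t)$, such that for all $t\ge0$
\begin{gather*}
\Big|\dot\phi(t)-\frac{\Gamma\cos\theta}{4\pi\sin^2\theta}\,\varpi\Big|\le\frac{C\Gamma}{\sin^2\theta}\,\frac\varpi{\sqrt\alpha},\\
\norm{R(t)/\Gamma-B_{x'(t)}}_1\le C\sqrt\varpi,\qquad|x'(t)-x(t)|+|\cb(R(t))-x(t)|\le\frac{C_\theta\,\varpi}{\log N},
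\end{gather*}
where $C_\theta$ depends only on $\theta$.
\end{proposition}

\begin{proof}
Rescaling time, we may take $\Gamma=1$. By Lemma~\ref{lem:blob}, \eqref{eq:gauss}, \eqref{eq:tails} and $\int_\alpha^\infty\erfc\le\varpi/(2\alpha)$,
\[
D_0:=\Hs_n-E_M(B_x)=2\sum_{m>M}\frac{e_m(B_x)}m\le\frac{C\varpi}{\alpha^2}.
\]
Choose $\alpha_0\ge1$ so large that $D_0<\epsilon_0$. Conservation of energy gives $\Hs_n-E_n(R(t))\le\Hs_n-E_M(R(t))=D_0$. By continuity, Lemma~\ref{lem:wide} applies for all times, with $\epsilon\le D\le D_0$. Let $x'(t)$ be the point it provides. The vertical component of $\cb(R)$ is conserved, so $|p'-p|\le CD_0/\log N$.

Let $\delta=p(1-p)/10$, let $f=\chi(\cdot-p)$ with $\chi$ as in the previous proof, and put $z=\Tr(A^1_fR)$. Define $\mo$ and the inner indices as before. Lemma~\ref{lem:wide} gives $\mo\le C\varpi/\log N$. For inner indices $\tau_M\le C/\sin\theta$, with an absolute constant. Apply Lemma~\ref{lem:bal} and compare the inner terms for $R$ and $B_{x'}$, using $\norm{R-B_{x'}}_1\le4\sqrt\epsilon$. We get
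\begin{equation}\label{eq:zdot}
\Big|\frac N{\ic\Lambda}\dot z-\Theta(B_{x'})\Big|\le\frac C{\sin\theta}\Big(\epsilon+\sqrt\epsilon\max_{m\in\{M,M+1\}}\norm{\rho^m(B_{x'})}_{\ell^1}\Big)+C_\theta\big(\mo+e^{-N/C_\theta}\big).
\end{equation}
Replacing $\theta'$ by $\theta$ changes $\alpha^2$ by at most $C_\theta/\log N$. By \eqref{eq:gauss}, the maximum in \eqref{eq:zdot} is then at most $Ce^{-\alpha^2/2}\le C\sqrt{\alpha\varpi}$. Since $\alpha\le\log N$, for large $N$ the whole right-hand side is at most $C\varpi\alpha^{-1/2}/\sin\theta$. Lemma~\ref{lem:blob} and \eqref{eq:gauss} now give
\[
\dot z=\frac{\ic e^{\ic\phi'}\varpi}{8\pi\sin\theta}\big(\cos\theta+O(\alpha^{-1/2})\big).
\]
By Lemma~\ref{lem:wide}, $|z-\frac n{2N}\sin\theta\,e^{\ic\phi'}|\le C_\theta\varpi/\log N$. The claims follow with $\phi(t)=\arg z(t)$, whose derivative is $\Im(\dot z/z)$.
\end{proof}

\begin{corollary}\label{cor:iff}
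Fix $\Gamma,T>0$, let $1\le M=M(N)\le n$, and let $N\to\infty$.
\begin{enumerate}
\item[(i)] The vorticity $\omega_{R(t)}$ converges weakly to $\Gamma\delta_x$ for every $x\in\Stwo$ and every $t\in[0,T]$ if and only if $M/\sqrt N\to\infty$.
\item[(ii)] Let $x$ be neither a pole nor on the equator. Then $\max_{t\le T}\normF{R(t)-\Gamma B_x}\to0$ if and only if
\[
\sqrt N\,\erfc\Big(\frac M{\sqrt N\sin\theta}\Big)\to0 .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Blobs at the poles are steady. For the other points, sufficiency is Proposition~\ref{prop:main}(b). Suppose that $M/\sqrt N\to c<\infty$ along a subsequence. If $c=0$, Proposition~\ref{prop:main}(a) with $r=1$ shows that the limit drifts according to \eqref{eq:anom}. If $c>0$, choose $\theta$ so small that Proposition~\ref{prop:drift} applies and its error term is less than half of its main term. Then $\dot\phi$ lies between two positive constants independent of $N$. Hence $\cb(R(t))\not\to x$ for small fixed $t>0$, and weak convergence fails by \eqref{eq:bary}.

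(ii) Take $\Gamma=1$. It suffices to treat three kinds of subsequences.

If $\alpha>\log N$, both statements hold, by \eqref{eq:strong}.

If $\alpha\to\infty$ and $\alpha\le\log N$, Proposition~\ref{prop:drift} gives $\max_{t\le T}|x'(t)-x|\asymp\varpi$, and $\normF{R-B_{x'}}\to0$ uniformly. The equivalence follows from \eqref{eq:overlap}.

If $\alpha\to\alpha_*<\infty$, we must show that convergence fails. Suppose that it holds. The derivation of \eqref{eq:zdot} applies with $x'=x$ and $\epsilon=1-\Tr(B_xR)$, and both $\epsilon$ and $\mo$ tend to zero uniformly. Thus $\dot z\to\frac\ic{8\pi}e^{\ic\phi}\cot\theta\erfc\alpha_*\ne0$ uniformly on $[0,T]$. But $\norm{R(T)-B_x}_1\le4\sqrt\epsilon\to0$ forces $z(T)-z(0)\to0$, a contradiction.
\end{proof}

\subsection{Computational complexity}

Fix $0<\varepsilon<1$. If $M\ge(1+\varepsilon)(\frac12N\log N)^{1/2}$, then \eqref{eq:ZY} shows that the relative Frobenius error tends to zero for all configurations of Proposition~\ref{prop:main}(b). If $M\le(1-\varepsilon)(\frac12N\log N)^{1/2}$, then Corollary~\ref{cor:iff}(ii) shows that it does not tend to zero for a single blob with $1-\varepsilon<\sin\theta<1$. The threshold is therefore sharp, including its constant.

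The algorithms of \cite[Section 5]{P24} compute the banded stream matrix, which has at least $NM$ entries. For weak convergence on blob data their cost per step must thus grow faster than $N^{3/2}$. For convergence in the Frobenius norm, at fixed rank and with a fixed number of stages or iterations, the smallest admissible bandwidth gives a cost of order $N^{3/2}\sqrt{\log N}$. These bounds concern the truncation \eqref{eq:Z} and algorithms that form its stream matrix.

The thresholds are consistent with the experiment in \cite[Section 7.2]{P24}. For $N=500$ and $M=4,50,75$, the quantity $\sqrt N\erfc(M/\sqrt N)$ is about $18$, $3.5\cdot10^{-2}$ and $4.7\cdot10^{-5}$. The time stepping error reported there is $1.3\cdot10^{-2}$, and the truncation ceases to be visible at $M=75$. This comparison is only qualitative, since the blob positions in that test are random.

If only the weak limit is of interest, a small change to the model removes the obstruction.

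\begin{corollary}\label{cor:fix}
Consider a solution of the point-vortex system, that is, \eqref{eq:PV} with $\nu_j=0$, with equal circulations $\Gamma_j=\Gamma>0$. Assume that it satisfies the separation hypothesis of Proposition~\ref{prop:main} on $[0,T]$. Replace the stream matrix in \eqref{eq:Z} by
\[
\Delta_N^{-1}\mathcal T_MZ-\frac{\ic\Gamma}{8\pi}h,\qquad M=\lceil d^{-1}\log N\rceil .
\]
The resulting flow is isospectral and Lie--Poisson. For large $N$, the solution starting from the corresponding blobs satisfies \eqref{eq:weak} with right-hand side $C\norm f_{C^2}N^{-1/2}\log N$. One evaluation of the vector field in factored form costs $O(rN\log N)$ operations.
\end{corollary}

\begin{proof}
The flow is \eqref{eq:R} with $\beta=\Gamma$, so Proposition~\ref{prop:main}(a) applies with $\nu_j=0$. Forming the band from the $r$ eigenvectors, solving the $M+1$ tridiagonal systems and applying the result to the eigenvectors costs $O(NMr)$.
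\end{proof}

\section{Concluding remarks}\label{sec:concl}

The band truncation keeps the Lie--Poisson structure and all Casimir functions of the Zeitlin model, but it loses two components of the angular momentum through the torque \eqref{eq:torque}. For vortex blobs this torque survives the limit $N\to\infty$ unless $M\gg\sqrt N$, which rules out linear cost for the uncorrected method.

The lower bounds need only a single blob. The results for several blobs use positive circulations, through \eqref{eq:amgm}, and distinct latitudes, through the localization in the matrix index. We have not treated circulations of both signs or vortices whose latitudes cross. We have also not identified the limiting motion when $M/(\sqrt N\sin\theta)$ tends to a finite positive value.

\begin{thebibliography}{99}
\small
\bibitem{BK} S.~Boatto and J.~Koiller. Vortices on closed surfaces. arXiv:0802.4313.
\bibitem{CEV} P.~Cifani, S.~Ephrati, and M.~Viviani. Sparse-stochastic model reduction for 2D Euler equations. arXiv:2301.06326.
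\bibitem{CVM23} P.~Cifani, M.~Viviani, and K.~Modin. An efficient geometric method for incompressible hydrodynamics on the sphere. \emph{J. Comput. Phys.} 473 (2023), 111772.
\bibitem{CJ98} J.~E.~Colliander and R.~L.~Jerrard. Vortex dynamics for the Ginzburg--Landau--Schr\"odinger equation. \emph{Internat. Math. Res. Notices} (1998), 333--358.
\bibitem{D91} J.-M.~Delort. Existence de nappes de tourbillon en dimension deux. \emph{J. Amer. Math. Soc.} 4 (1991), 553--586.
\bibitem{DJ75} B.~I.~Dunlap and B.~R.~Judd. Novel identities for simple $n$-$j$ symbols. \emph{J. Math. Phys.} 16 (1975), 318--319.
\bibitem{G02} I.~Gallagher. Mathematical analysis of a structure-preserving approximation of the bidimensional vorticity equation. \emph{Numer. Math.} 91 (2002), 223--236.
\bibitem{HY98} J.~Hoppe and S.-T.~Yau. Some properties of matrix harmonics on $S^2$. \emph{Comm. Math. Phys.} 195 (1998), 67--77.
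\bibitem{JS08} R.~L.~Jerrard and D.~Spirn. Refined Jacobian estimates and Gross--Pitaevsky vortex dynamics. \emph{Arch. Ration. Mech. Anal.} 190 (2008), 425--475.
\bibitem{MP93} C.~Marchioro and M.~Pulvirenti. Vortices and localization in Euler flows. \emph{Comm. Math. Phys.} 154 (1993), 49--61.
\bibitem{MM26} L.~Melzi and K.~Modin. Arnold stability and rigidity in Zeitlin's model of hydrodynamics. arXiv:2603.10993.
\bibitem{MV20} K.~Modin and M.~Viviani. A Casimir preserving scheme for long-time simulation of spherical ideal hydrodynamics. \emph{J. Fluid Mech.} 884 (2020), A22.
\bibitem{MV24} K.~Modin and M.~Viviani. Two-dimensional fluids via matrix hydrodynamics. arXiv:2405.14282.
\bibitem{P24} C.~Pagliantini. Geometric low-rank approximation of the Zeitlin model of incompressible fluids on the sphere. arXiv:2412.08182.
\bibitem{Pe86} A.~Perelomov. \emph{Generalized Coherent States and Their Applications}. Springer, 1986.
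\bibitem{S95} S.~Schochet. The weak vorticity formulation of the 2-D Euler equations and concentration-cancellation. \emph{Comm. Partial Differential Equations} 20 (1995), 1077--1104.
\bibitem{ST22} H.~C.~Steinacker and J.~Tekel. String modes, propagators and loops on fuzzy spaces. arXiv:2203.02376.
\bibitem{V26} R.~Vrabel. Spectral exactness and quantitative instability approximation in the Euler--Zeitlin model for zonal equilibria. arXiv:2611.01664.
\bibitem{Z91} V.~Zeitlin. Finite-mode analogs of 2D ideal hydrodynamics: coadjoint orbits and local canonical structure. \emph{Physica D} 49 (1991), 353--362.
\bibitem{Z04} V.~Zeitlin. Self-consistent finite-mode approximations for the hydrodynamics of an incompressible fluid on nonrotating and rotating spheres. \emph{Phys. Rev. Lett.} 93 (2004), 264501.
\end{thebibliography}

\paragraph{Note on Step 5 of Proposition~\ref{prop:main}.}
The bound $\normF{R_>}^2\le CF/L$ and the operator norm bound mentioned in that step are neither proved nor used, and the passage on $X$, including \eqref{eq:X}, can be skipped. The step rests on three facts proved there. The omitted diagonals add $O(\normF{R_>}^2)$ to $\dot q_j$ and $\dot z_j$. They add $O(\normF{R_>}^2/N)$ to $\dot\lambda_j$, by the formula for $Q_m^0$. Finally, $\normF{R_>}^2\le CF$ by \eqref{eq:shape}. No statement is affected.

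\end{document}
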